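# Weight Decay Localizes Facts in One Module: A Winner-Take-All Law for Parallel Networks in the Rules-and-Facts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns a rule and memorizes its exceptions must store the exceptions somewhere. We determine where, for Rules-and-Facts data with $n$ Gaussian inputs in dimension $d$ and $d\ll n\ll d^2$. The network is a sum of wide, shallow modules, such as feedforward layers and clipped attention heads of fixed head dimension. Its units are centered and Lipschitz, all their weights are trained, and it is assumed able to approximate the rule. We attach to each module a memorization index, the ground-state energy of a spin glass determined by its units. We then prove that, for weight decay of order $\sqrt{d/n}$ below an explicit threshold, every approximate global minimizer of the square or hinge objective recalls almost all facts and has vanishing test error. Barring ties, the facts are stored in a single module, the one with the largest ratio of index to weight decay. The choice does not depend on the rule, the loss or the fraction of facts. When one module is odd, the other is even, and the rule has a parity, this gives a sharp transition between a single-route solution and a double dissociation of rule and facts.

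## 1 Introduction

Farné, Boncoraglio and Zdeborová [1] introduced the Rules-and-Facts (RAF) model to study learners that must both infer a rule and recall arbitrary exceptions to it. Their theory, and its continuation in [2], treats fixed features. They close by asking whether, and under which conditions, memorization localizes in one part of a richer architecture, for example in the attention heads or in the feedforward layer. We answer this question for modules that act in parallel and learn their features.

**Where are facts stored?** The question goes back to the debate on whether regular and irregular verbs are handled by one mechanism or by two [3, 4]. Experiments on transformers often trace facts to feedforward layers [5, 6, 7], while other experiments find memorization spread over many layers [8]. Capacity results show that attention and feedforward layers are each able to store facts [9], but they do not say which one training will use. We therefore consider networks in which every module could store all the facts.

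**The task.** An input $x\in\mathbb R^{L\times d}$ has independent standard Gaussian entries. Its rows $x_1,\dots,x_L$ are tokens. A rule is a function $r(x)\in\{\pm1\}$. Each of $n$ independent samples is labeled $y=r(x)$ with probability $1-\varepsilon$. Otherwise it is a *fact*, and its label is a uniform random sign. The model of [1] is the case $L=1$, $r(x)=\operatorname{sign}(w_\star\cdot x)$, conditionally on the teacher $w_\star$. We fix $\varepsilon\in(0,1)$ and write
$$
h(x)=(1-\varepsilon)r(x),\qquad \xi=y-h(x),\qquad \sigma^2=\varepsilon(2-\varepsilon).
$$
Then $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]=\sigma^2$. The residual $\xi$ is what has to be memorized.

**The networks.** There are $M$ modules. Module $m$ is specified by a Lipschitz, non-affine *shape* $\psi_m:\mathbb R^{L\times k}\to\mathbb R$. Let $\Theta$ be the set of $d\times k$ matrices whose columns have norm at most one. The centered units and the network of width $p$ are
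$$
\phi_{m,\theta}(x)=\psi_m(x\theta)-\mathbb E\,\psi_m(x\theta),\qquad
f=\sum_{m=1}^M f_m,\qquad f_m=\sum_{j=1}^p a_{mj}\,\phi_{m,\theta_{mj}} .
$$
A shape may ignore some columns. Two examples are:

- **A feedforward layer** acting on the last token: $\psi(z)=\mathrm{ReLU}(z_{L1})$, $|z_{L1}|$ or $\operatorname{erf}(z_{L1})$.
- **Attention heads**, for $L\ge3$, in which the columns of $\theta$ are the query, key and value vectors:
$$
\psi(z)=\frac{\sum_{i<L}\exp(\bar z_{L1}\bar z_{i2})\,\bar z_{i3}}{\sum_{i<L}\exp(\bar z_{L1}\bar z_{i2})}. \tag{1}
$$
The bar denotes clipping to a fixed interval $[-R,R]$. Any fixed head dimension also fits the definition.

Let $\alpha=n/d$, let $P_n$ denote the training average, and let $P$ denote the average over a fresh sample. We minimize, over all $a_{mj}\in\mathbb R$ and $\theta_{mj}\in\Theta$,
$$
\mathcal L=P_n\,\ell(y,f(x))+\sum_m\lambda_mT_m,\qquad T_m=\alpha^{-1/2}\sum_j|a_{mj}|. \tag{2}
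$$
Here $\lambda_m>0$, and $\ell(y,v)$ is the square loss $\frac12(y-v)^2$ or the hinge loss $(1-yv)_+$. We call $\sum|a_{mj}|$ the *mass*.

The penalty is weight decay. If $a_{mj}$ is the product of a gain and a readout weight, then $|a_{mj}|$ is the minimum of half their squared sum of squares' root, that is, of $\frac12(\text{gain}^2+\text{readout}^2)$. For ReLU units this is ordinary weight decay on both layers [10].

**Evaluation quantities.** As in [1], $\mathcal E_{\rm gen}$ is the probability that $\operatorname{sign}f\ne r$ on a fresh input, and $\mathcal E_{\rm mem}$ is the fraction of training facts that are misclassified. Ties are broken at random. We add the *fact share* of a module,
$$
S_m=P_n[\xi f_m]\,/\,P_n[\xi f].
$$

**The high-dimensional limit.** The shapes and $L,k,M,\varepsilon,\lambda_m$ are fixed, and
$$
\alpha\to\infty,\qquad \alpha/d\to0,\qquad p/\alpha\to\infty. \tag{3}
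$$
The last condition says that each module has many more parameters than there are samples. We assume that the rule is *learnable*: some deterministic networks of mass $o(\sqrt\alpha)$, of any width, approximate $r$ with $L^2$ error $o(1)$. Proposition 4 gives examples, including the rule of [1].

**Related theory.** For Gaussian features, Gaussian widths govern the norm and the risk of interpolants [11]. Montanari and Urbani [12] study training of one two-layer module through a Gaussian surrogate and dynamical mean-field theory. Our features are nonlinear and are chosen after seeing the data, so Gaussian comparison theorems do not apply directly. The proof adapts Chatterjee's argument for disorder chaos [13] and Subag's observation that orthogonal replicas improve concentration [14].

**Key take-away.** With learned features, each module stores facts at a constant price per unit of fitted residual. The optimum therefore uses only the cheapest module. With fixed features the price is quadratic, and all modules share the load.

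## 2 Characterization of the trained network in high dimension

### 2.1 The memorization index

Let $\Pi$ be the orthogonal projection onto linear functions in $L^2(P)$, and put $\phi^\perp=\phi-\Pi\phi$. Let $G$ be the centered Gaussian process on $L^2(P)$ with $\mathbb E\,G(f)G(g)=P[fg]$. The *memorization index* of module $m$ is
$$
e_m(d)=d^{-1/2}\,\mathbb E\sup_{\theta\in\Theta}\big|G(\phi^\perp_{m,\theta})\big|. \tag{4}
$$
For neurons with unit weight vectors and kernel $K$, the field in (4) is the spherical spin glass with covariance
$$
\nu(q)=K(q)-K(0)-K'(0)q .
$$
The kernel theory of [1] uses only its variance, $\mu_\star^2=\nu(1)$. Feature learning uses its ground-state energy.

**Proposition 2.** *For large $d$, each $e_m(d)$ lies between two positive constants. For a ReLU layer,*
$$
e(d)\longrightarrow\int_0^1\sqrt{K''(q)}\,dq=\frac{\Gamma(3/4)}{2\sqrt2\,\Gamma(5/4)}\approx0.478 .
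$$
*For the absolute-value activation the limit is twice this number.*

We do not prove that $e_m(d)$ converges for every shape. From now on we work along any sequence on which $e_m(d)\to e_m$ for all $m$.

### 2.2 Localization, memorization and generalization

Put
$$
\tau=\min_m\frac{\lambda_m}{e_m},\qquad \tau_c=\sqrt{\frac{\varepsilon}{2-\varepsilon}} .
$$
An *approximate minimizer* is any data-dependent network $\hat f$ whose objective exceeds the minimum of (2) by a quantity that tends to zero in probability.

**Theorem 1.** *Assume (3) and a learnable rule. Suppose that a single module $m_\star$ attains $\tau$. For the square loss, assume $\tau<\sigma$ and set $\kappa=1-\tau/\sigma$. For the hinge loss, assume $\tau<\tau_c$ and set $\kappa=1$. Then every approximate minimizer satisfies the following, in probability.*

**(i) Localization.** *We have $T_{m_\star}\to\kappa\sigma/e_{m_\star}$ and $S_{m_\star}\to1$. For $m\ne m_\star$, $T_m\to0$ and $S_m\to0$. Moreover, for every fixed Lipschitz probe $\Phi$,*
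$$
\frac1n\sum_{\mu\ \mathrm{a\ fact}}y^\mu\,\Phi\big((\hat f_m(x^\mu))_{m\ne m_\star},\,r(x^\mu)\big)\longrightarrow0. \tag{5}
$$

**(ii) Memorization.** *We have $P_n|\hat f-h-\kappa\xi|\to0$. Hence $\mathcal E_{\rm mem}\to0$ if $\tau<\tau_c$. For the square loss with $\tau_c<\tau<\sigma$, $\mathcal E_{\rm mem}\to1/2$.*

**(iii) Generalization.** *We have $P|\hat f-h|\to0$. Hence $\mathcal E_{\rm gen}\to0$.*

The proof shows that a module of mass $T\sqrt\alpha$ can fit a residual of root-mean-square size $eT$ (Appendix B), and that no combination of modules does better (Appendix C). For the square loss, (2) then reduces to
$$
\min_{T_m\ge0}\ \tfrac12\Big(\sigma-\sum_me_mT_m\Big)_+^2+\sum_m\lambda_mT_m ,
$$
whose solution has one nonzero coordinate.

Part (iii) needs more, because the winning module is too large for uniform convergence. We show that a nearly optimal network is almost bounded on test inputs. A bounded sum of many small units cannot have a Gaussian component, so its test function has low complexity (Appendix D). A union bound then identifies that function with $h$ (Appendix E).

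## 3 Results and their implications

### 3.1 Fixed features share the facts, learned features do not

Take $L=1$, and replace the modules by smooth dot-product kernels $K_m$ with squared-norm penalties of strengths $\lambda_m$. The representer theorem gives $f_m=\lambda_m^{-1}\sum_\mu c_\mu K_m(\cdot,x^\mu)$, with the same vector $c$ for all $m$. At fixed $\alpha$, the nonlinear part of each Gram matrix is asymptotically $\mu_{\star,m}^2I$, up to a rank-one term [15]. Every module thus holds a copy of the same memorized vector, with weight $\mu_{\star,m}^2/\lambda_m$.

Under Theorem 1, by contrast, the share is a step function. For a ReLU layer in parallel with attention heads, the facts are in the feedforward layer when
$$
\lambda_{\rm ff}/\lambda_{\rm att}<e_{\rm ff}/e_{\rm att},
$$
and in the heads when the inequality is reversed. The boundary involves neither the rule, the loss, $\varepsilon$ nor the width.

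The two regimes can even rank modules differently. The activation $\sin(\omega t)$ has $\mu_\star^2\le1/2$ for every $\omega$. Sudakov's inequality on a $1/\omega$-separated subset of the sphere shows that its index is at least $c\sqrt{\log\omega}$ for large $\omega$.

### 3.2 One route or two

**Corollary 3.** *In the setting of Theorem 1, let $\tau<\tau_c$ and $M=2$. Suppose that one shape is odd, the other is even, and $r$ is odd or even. Call the module with the parity of $r$ the rule module. Then $(\mathcal E_{\rm gen},\mathcal E_{\rm mem})$ has the following limits in probability.*

| | Intact | Other module deleted | Rule module deleted |
|---|---|---|---|
| $m_\star$ is the rule module | $(0,0)$ | $(0,0)$ | $\mathcal E_{\rm gen}=\frac12$ |
| $m_\star$ is the other module | $(0,0)$ | $(0,\frac12)$ | $(\frac12,0)$ |

*In the first row, the output of the other module vanishes in $L^1$ on both training and test inputs.*

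The second row is a double dissociation. One lesion makes the network apply the rule to almost every exception. The other preserves the facts and destroys the rule. Parity fixes the location of the rule only, since either module can store the facts.

**Proposition 4.** *Let $w$ be a unit vector. The rule $\operatorname{sign}(w\cdot x_L)$ is learnable by an erf layer, and also by the attention heads (1). The rule $\operatorname{sign}(|w\cdot x_L|-b)$, where $b$ is the median of $|N(0,1)|$, is learnable by an absolute-value layer.*

The heads (1) are odd. Combined with an absolute-value layer, they therefore realize both dissociations. With the first rule and suitable weight decay, the rule is in attention and the facts are in the feedforward layer. With the second rule and suitable weight decay, the roles are exchanged. An erf layer and an absolute-value layer realize both rows of the table on the unmodified data of [1].

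## 4 Conclusion

For parallel shallow modules on RAF data, localization of facts follows from feature learning and weight decay, and one number per module decides where they go. The same architecture can be a single-route or a dual-route system, depending on the ratio of its decay rates.

The results concern approximate global minimizers. They do not show that gradient descent finds one efficiently, and they give no rate for $\mathcal E_{\rm gen}$. When several modules can learn the rule, moving it between them costs $o(1)$, so its location is not determined at this order. Stacked modules and heads of growing dimension remain open.

## A Notation and standard tools

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_s$ for $L^s(P)$ norms, and $z=(x,y)$. "With high probability" means with probability tending to one. Constants $C$ do not depend on $d$, $n$ or the auxiliary parameters $\delta,\eta,\beta$. Constants $c>0$ may depend on the auxiliary parameters.

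**Chaining.** We have $\phi_0=0$. The sub-Gaussian norms of $\phi_\theta-\phi_{\theta'}$ and $\phi^\perp_\theta-\phi^\perp_{\theta'}$ are at most $C|\theta-\theta'|$, and $\Theta$ has $\delta$-nets of size $(C/\delta)^{kd}$. Let $u\in\mathbb R^n$ be a unit vector, and let $Y_\theta$ be $G(\phi_\theta^\perp)$, $\sum_\mu u_\mu\phi_\theta(x^\mu)$ or $\sum_\mu u_\mu\phi^\perp_\theta(x^\mu)$. Dudley's inequality [16] gives
$$
\mathbb E\sup_\theta|Y_\theta|\le C\sqrt d,\qquad
\mathbb E\sup_{|\theta-\theta'|\le\delta^2}|Y_\theta-Y_{\theta'}|\le C\delta\sqrt d. \tag{6}
$$

**Contraction.** Let $W_f(z)=\chi_z(f(x))$, where each $\chi_z$ is $C$-Lipschitz and vanishes at zero. Symmetrization, the contraction principle [16] and chaining give, for $N$ independent samples,
$$
\mathbb E\sup_{\mathrm{mass}(f)\le t\sqrt\alpha}\Big|\sum_{j\le N}\big(W_f(z^j)-PW_f\big)\Big|\le Ct\sqrt{nN}. \tag{7}
$$

**Maurey's lemma.** Let $v_j$ have norm at most $b$ in a Hilbert space, and let $\sum|a_j|\le A$. By random sampling, $\sum a_jv_j$ is within $Ab/\sqrt N$ of some $(A/N)\sum_{l\le N}s_lv_{j_l}$ with $s_l\in\{0,\pm1\}$.

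We also use the following form of the Lindeberg argument for free energies [17].

**Lemma 5.** *Let $V_j$ be $O(n)$ independent centered processes on a space with a finite nonzero measure $\pi$. Suppose that each $V_j(a)$ has sub-Gaussian norm $O(n^{-1/2})$. Replace each $V_j$ by a Gaussian process with the same covariance. For fixed $\beta$, this changes*
$$
\mathbb E\log\int\exp\Big(\beta\sqrt d\sum_jV_j(a)\Big)\,d\pi(a)
$$
*by $O(d/\sqrt\alpha)$, uniformly in $\pi$.*

*Proof.* Replace one term at a time. Let $\langle\cdot\rangle$ be the Gibbs average defined by the other terms, and let $W=\beta\sqrt d\,V_j$. Taylor's formula gives
$$
\Big|\log\langle e^W\rangle-\langle W\rangle-\tfrac12\big(\langle W^2\rangle-\langle W\rangle^2\big)\Big|\le C\langle|W|^3e^{|W|}\rangle\langle e^{|W|}\rangle .
$$
Since $W$ is independent of $\langle\cdot\rangle$, the right side has expectation $O(\alpha^{-3/2})$. The expected linear and quadratic terms depend only on the covariance. Summing over $j$ gives $O(n\alpha^{-3/2})$. ∎

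## B A module can store the facts at the predicted price

Fix a module and drop its subscript. For $a=(\theta,s)\in\Theta\times\{\pm1\}$, write $\varphi_a=s\phi^\perp_\theta$ and $G(a)=G(\varphi_a)$. Let $\pi$ be the uniform probability measure on these pairs. The Gibbs measure of a field $H$ is proportional to $\exp(\beta\sqrt d\,H)\,d\pi$. Let $Q_\theta$ be the orthogonal projector onto the column space of $\theta$, and put
$$
q(a,a')=\operatorname{tr}(Q_\theta Q_{\theta'})/k\in[0,1].
$$

### B.1 Disorder chaos

The next proof follows Chatterjee [13], who builds on an interpolation due to Latała.

**Lemma 6.** *Fix $\beta>0$ and $\rho,\eta\in(0,1)$. Let $\langle\cdot\rangle_\rho$ be the product of the Gibbs measures of two $\rho$-correlated copies of $G$. Then $\mathbb E\langle\mathbf 1\{q\ge\eta\}\rangle_\rho\le\exp(-cd)$ for large $d$.*

*Proof.* The function $\varphi_a$ depends only on $xQ_\theta$, and it has no Hermite components of degree below two. In degree $j$, the correlation between a function of $xQ_\theta$ and a function of $xQ_{\theta'}$ is at most $\|Q_\theta Q_{\theta'}\|_{\rm op}^j$. Hence the covariance $\Gamma(a,a')=P[\varphi_a\varphi_{a'}]$ satisfies $|\Gamma|\le C_0\,q$.

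At correlation zero, the two column spaces are independent and uniformly distributed once the disorder is averaged. The even moments of $\sqrt d$ times a coordinate of a uniform unit vector are at most the Gaussian ones. Jensen's inequality therefore gives $\mathbb E\langle\exp(dq/4k)\rangle_0\le2$.

Draw $a_1,a_2$ from the first Gibbs measure and $a_1',a_2'$ from the second. Use the subscript $ij$ for the pair $(a_i,a_j')$. For $b\ge0$, Gaussian integration by parts gives
$$
\partial_t\,\mathbb E\langle \exp(bdq)\rangle_t=\beta^2d\,\mathbb E\big\langle \exp(bdq_{11})(\Gamma_{11}-\Gamma_{12}-\Gamma_{21}+\Gamma_{22})\big\rangle_t
\le4C_0\beta^2d\,\mathbb E\langle q\exp(bdq)\rangle_t .
$$
The inequality is Hölder's, applied to each term of the exponential series, since all $q_{ij}$ have the same law.

Thus $\mathbb E\langle\exp((\frac1{4k}-4C_0\beta^2t)dq)\rangle_t$ is nonincreasing while the coefficient is positive. For some fixed $\rho_0\in(0,\rho)$ we get $\mathbb E\langle\exp(dq/8k)\rangle_{\rho_0}\le2$. Consequently, for every integer $N\ge1$,
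$$
\mathbb E\langle q^N\rangle_{\rho_0}\le(16kN/d)^N .
$$

The kernel $q^N$ is positive semidefinite. The Hermite expansion in the disorder therefore gives $\mathbb E\langle q^N\rangle_t=\sum_jw_jt^j$, with $w_j\ge0$ and $\sum w_j\le1$. Write $\rho=\rho_0^\gamma$, where $0<\gamma<1$. By Hölder's inequality,
$$
\mathbb E\langle q^N\rangle_\rho\le(16kN/d)^{\gamma N}.
$$
Take $N=\lfloor c'd\rfloor$ with $(16kc')^\gamma\le\eta/3$, and apply Markov's inequality. ∎

### B.2 Many orthogonal units are nearly optimal

Let $J=\lceil\sqrt{\alpha d}\rceil$, so that $\alpha\ll J\ll d$. Let $\mathcal O$ be the set of averages $J^{-1}\sum_{j\le J}\pm\phi_{\theta_j}$ in which the $\theta_j$ have mutually orthogonal column spaces. Define
$$
Z(u)=\sup_{f\in\mathcal O}\sum_\mu u_\mu f(x^\mu)\ge0,\qquad\Psi(u)=\mathbb EZ(u).
$$

**Lemma 7.** *Uniformly over unit vectors with $\max_\mu|u_\mu|\le C/\sqrt n$, we have $\Psi(u)\ge(e-o(1))\sqrt d$.*

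*Proof.* Fix a small $\delta>0$. The field $Y(a)=\sum_\mu u_\mu\varphi_a(x^\mu)$ has the covariance of $G$. Take independent copies $G_l$ of $G$, and put
$$
H_l=\sqrt{1-\delta^2}\,Y+\delta G_l .
$$
Given these fields, draw each $a_l=(\theta_l,s_l)$ independently from the Gibbs measure of $H_l$.

*Energy.* The $\delta^2$-neighborhood of any point has $\pi$-measure at least $(\delta^2/C)^{kd}$. By (6), we can fix $\beta$ so large that
$$
\mathbb E\log\int \exp(\beta\sqrt d\,G)\,d\pi\ge\beta d\,(e-C\delta).
$$
Lemma 5 transfers this bound to $H_l$. The log-partition function is $C\beta\sqrt d$-Lipschitz in the inputs and the Gaussian coordinates of $G_l$. So, with a larger $C$, the bound holds outside an event of probability $\exp(-cd)$.

Since $\pi$ is a probability measure, it follows that $H_l(a_l)\ge(e-C\delta)\sqrt d$ outside such an event. Likewise $\sup G_l\le C\sqrt d$. Hence
$$
\mathbb P\big(Y(a_l)<(e-C\delta)\sqrt d\big)\le \exp(-cd). \tag{8}
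$$

*Overlap.* For the product Gibbs measure of $H_1$ and $H_2$, the quantity $\log\langle\mathbf 1\{q\ge\delta^8\}\rangle$ is a signed sum of three log-partition functions. If $Y$ were Gaussian, its mean would be at most $-cd$, by Lemma 6 and Jensen's inequality. Apply Lemma 5 to each term, conditionally on $G_1,G_2$, and then use Gaussian concentration. This gives
$$
\mathbb P\big(q(a_1,a_2)\ge\delta^8\big)\le \exp(-cd). \tag{9}
$$
By a union bound, with high probability there are $\lfloor\exp(c'd)\rfloor$ points $a_l$ with $Y(a_l)\ge(e-C\delta)\sqrt d$ and $|\langle\theta_l,\theta_{l'}\rangle|\le C\delta^4$ for $l\neq l'$.

*Orthogonalization.* Let $Q$ be any orthogonal projector of rank at most $kJ$. The matrices $Q\theta_l$ lie in $(C/\delta^2)^{k^2J}=\exp(o(d))$ cells of diameter $\delta^2$. Some cell therefore contains $\lceil\delta^{-4}\rceil$ of them. The average of the corresponding $\theta_l$ has squared norm at most $C\delta^4$, so each of them satisfies $|Q\theta_l|\le C\delta^2$.

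Select $(I-Q)\theta_l\in\Theta$, with the sign $s_l$. Repeat $J$ times, each time taking for $Q$ the projector onto the columns already selected. This produces $f\in\mathcal O$. By (6), the projections lower the average value of $Y$ by at most $C\delta\sqrt d$ in expectation.

It remains to restore the linear parts. They are orthogonal, so $\|\Pi f\|_2\le C/\sqrt J$. Their contribution is at most $CJ^{-1/2}|\sum_\mu u_\mu x^\mu|$, which has mean $o(\sqrt d)$. Let $\delta\to0$. ∎

### B.3 Fitting the residual

**Proposition 8.** *With high probability, the module has a network $g$ of mass at most $(\sigma/e+o(1))\sqrt\alpha$, of some finite width, with $P_n(g-\xi)^2=o(1)$.*

*Proof.* By orthogonality, every $f\in\mathcal O$ is $C/\sqrt J$-Lipschitz. For $|u|\le1$, Gaussian concentration therefore gives
$$
\mathbb P\big(|Z(u)-\Psi(u)|>\delta\sqrt d\big)\le2\exp(-\delta^2dJ/C).
$$
Since $dJ\gg n$, we may take a union bound over a $\delta$-net of the unit ball of $\mathbb R^n$. Both $Z$ and $\Psi$ are seminorms, and $\Psi(u)\le C\sqrt d\,|u|$ by (6). The bound on the net thus extends to the ball:
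$$
\sup_{|u|\le1}|Z(u)-\Psi(u)|=o_P(\sqrt d).
$$

The training vector $\boldsymbol\xi$ takes four values. Learnability by centered units implies $Pr\to0$, so with high probability each value occurs at least $\varepsilon n/8$ times. Let $\bar u$ be obtained by averaging $u$ over each of the four level sets. Then $\max_\mu|\bar u_\mu|\le C|\bar u|/\sqrt n$.

The deterministic function $\Psi$ is convex and permutation invariant. Hence $\Psi(u)\ge\Psi(\bar u)\ge(e-o(1))\sqrt d\,|\bar u|$ by Lemma 7. Also,
$$
u\cdot\boldsymbol\xi=\bar u\cdot\boldsymbol\xi\le(\sigma+o_P(1))\sqrt n\,|\bar u| .
$$
For $A=(\sigma/e+\delta)\sqrt\alpha$, we conclude that
$$
\sup_{|u|\le1}\big(u\cdot\boldsymbol\xi-AZ(u)\big)=o_P(\sqrt n).
$$
The left side is the distance from $\boldsymbol\xi$ to the set of training outputs of $A\operatorname{conv}\mathcal O$. Let $\delta\to0$ slowly. ∎

## C No network stores the facts for less

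Ordinary symmetrization loses a constant factor, which would spoil the comparison between modules. We avoid the loss by drawing the training set from a much larger sample. Put $T_0=2/\min_m\lambda_m$. Let $\mathcal F$ be the class of networks with $\sum_mT_m\le T_0$ and $\|f\|_2\le\alpha^{2/5}$.

**Lemma 9.** *Fix $\varsigma>0$. Let $|u(z)|\le3$ and $\mathbb E[u^2\mid x]\le\varsigma^2$. Let each $\chi_z$ be nondecreasing and $1$-Lipschitz, with $\chi_z(0)=0$. Then, uniformly in $u$ and $\chi$,*
$$
\mathbb E\sup_{f\in\mathcal F}\Big\{(P_n-P)\big[u\,\chi(f)\big]-\varsigma\sum_me_mT_m\Big\}\longrightarrow0 .
$$
*The supremum is nonnegative, so it also tends to zero in probability.*

*Proof.* Put $W_f=u\chi(f)$ and $\Lambda(f)=n\varsigma\sum_me_mT_m$, and define
$$
A(i)=\mathbb E\sup_{f\in\mathcal F}\Big\{\sum_{j\le i}\big(W_f(z^j)-PW_f\big)-\Lambda(f)\Big\}.
$$
This is nonnegative, and it is nondecreasing in $i$ by Jensen's inequality.

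Fix $\eta\in(0,1/2)$. Take $N=\lfloor n/(\eta(1-\eta))\rfloor$ samples, with independent Bernoulli selectors $B_j$ of mean $\eta$. With high probability $\sum B_j\ge n$, so $(1-o(1))A(n)\le\mathbb EA(\sum B_j)$. Now decompose
$$
\sum_jB_j\big(W_f(z^j)-PW_f\big)=\sum_j(B_j-\eta)W_f(z^j)+\eta\sum_j\big(W_f(z^j)-PW_f\big)-PW_f\sum_j(B_j-\eta).
$$
The expected supremum of the second term is at most $C\sqrt\eta\,n$ by (7). That of the third is at most $C\alpha^{2/5}\sqrt n=o(n)$.

In the first term we remove the functions $\chi$ one at a time. Let $\omega$ be nondecreasing and $1$-Lipschitz. For bounded families $R_f$ and $t_f$,
$$
\mathbb E_B\sup_f\{R_f+(B-\eta)\omega(t_f)\}
=\sup_{f,f'}\big\{\eta R_f+(1-\eta)R_{f'}+\eta(1-\eta)(\omega(t_f)-\omega(t_{f'}))\big\}.
$$
Replacing $\omega$ by the identity cannot decrease this expression. This is clear for pairs with $t_f\ge t_{f'}$. The other pairs give at most $\sup R$, which the pairs $f=f'$ already give. Apply this with $t_f=u(z^j)f(x^j)$. The function $\omega(t)=u\chi(t/u)$ is nondecreasing for either sign of $u$.

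We are left with $\sup_f\{\sum_j(B_j-\eta)u(z^j)f(x^j)-\Lambda(f)\}$. The linear part $\Pi f$ contributes at most
$$
\alpha^{2/5}\,\mathbb E\Big|\sum_j(B_j-\eta)u(z^j)x^j\Big|\le C\alpha^{2/5}\sqrt{nd}=o(n).
$$
The rest is at most
$$
nT_0\sum_m\Big(d^{-1/2}\sup_\theta|Y_{m,\theta}|-\varsigma e_m\Big)_+,\qquad
Y_{m,\theta}=n^{-1/2}\sum_j(B_j-\eta)u(z^j)\phi^\perp_{m,\theta}(x^j). \tag{10}
$$

The covariance kernel of $Y_m$ is dominated by that of $\varsigma G(\phi^\perp_{m,\cdot})$. If $Y_m$ were Gaussian, the positive part in (10) would have mean $o(1)$, by Jensen's inequality and Gaussian concentration.

To transfer this, apply Lemma 5 to the counting measure on a signed $\delta^2$-net of $\Theta$, with one extra atom of mass $\exp(\beta d\varsigma e_m)$ at which the field is zero. The log-partition function divided by $\beta d$ is within $C\beta^{-1}\log(C/\delta)$ of
$$
\max\Big\{\varsigma e_m,\ d^{-1/2}\max_{\rm net}|Y_{m,\theta}|\Big\}.
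$$
The bound (6) holds for $Y_m$ with a constant depending on $\eta$, and it controls the error of the net. Let $d\to\infty$, then $\beta\to\infty$, then $\delta\to0$. Thus (10) has mean $o(n)$. Finally let $\eta\to0$. ∎

## D Almost bounded networks have low complexity

We use Chatterjee's second-order Poincaré inequality [18, Theorem 2.2]. If $W$ is a $C^2$ function of a standard Gaussian vector and has variance $s^2>0$, then its total variation distance from the normal law with the same mean and variance is at most
$$
2\sqrt5\,s^{-2}\,\sup|\nabla W|\,\sup\|\nabla^2W\|_{\rm op}. \tag{11}
$$

**Lemma 10.** *There is a deterministic set $\mathcal G$ of $[-1,1]$-valued functions, with $\log|\mathcal G|=o(n)$, that has the following property. For every sequence of networks of mass at most $T_0\sqrt\alpha$ with $P(|f|-1)_+\to0$, we have $\min_{g\in\mathcal G}P|f-g|\to0$.*

*Proof.* Write $f=\sum_ja_j\phi_j$, where $\phi_j$ has parameter $\theta_j$. Let $t=\alpha^{-1/10}$, and define $\tilde f(x)=\mathbb E_{x'}f(\sqrt{1-t^2}\,x+tx')$, with $x'$ an independent input.

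*The rough part.* We have $\|\phi_j-\tilde\phi_j\|_2\le Ct$. By Maurey's lemma, $f-\tilde f$ is within $C\sqrt t$ in $L^2$ of a sum of $\lceil t\alpha\rceil$ such differences. Rounding their parameters to precision $1/\alpha$ adds an error $o(1)$. The resulting family has log-cardinality $O(t\alpha d\log\alpha)=o(n)$.

*The smooth part depends on few directions.* The matrix $\sum_j|a_j|Q_{\theta_j}$ has trace at most $kT_0\sqrt\alpha$. Let the columns of $U$ be its top $D=\lceil kT_0\alpha^{3/4}\rceil$ eigenvectors. For a unit direction $v\in\mathbb R^{L\times d}$ with $vU=0$,
$$
\sum_j|a_j|\,|vQ_{\theta_j}|^2\le\alpha^{-1/4}.
$$
The Lipschitz property gives $|\partial_v\tilde\phi_j|\le C|vQ_{\theta_j}|$. One Gaussian integration by parts gives $|\partial_v^2\tilde\phi_j|\le Ct^{-1}|vQ_{\theta_j}|^2$. Hence
$$
|\partial_v\tilde f|\le C\alpha^{1/8},\qquad|\partial_v^2\tilde f|\le Ct^{-1}\alpha^{-1/4}.
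$$

Condition on $xU$, and let $s^2$ be the conditional variance of $\tilde f$. By (11), the conditional law is within $C\alpha^{-1/40}/s^2$ of a normal law. For fixed $\delta>0$ and large $\alpha$, the event $|\tilde f|>2$ therefore has conditional probability at least $c(\delta)>0$ whenever $s\ge\delta$. On the other hand, by Jensen's inequality,
$$
P(|\tilde f|>2)\le P(|\tilde f|-1)_+\le P(|f|-1)_+\to0 .
$$
So $P(s\ge\delta)\to0$, and $\tilde f-\mathbb E[\tilde f\mid xU]\to0$ in probability.

*Counting.* Up to centering, $\mathbb E[\tilde\phi_j\mid xU]$ has the form $\mathbb E_\zeta\,\psi_m(xUA+\zeta B)$. Here $\zeta$ is a standard Gaussian $L\times k$ matrix, and $A\in\mathbb R^{D\times k}$ and $B\in\mathbb R^{k\times k}$ have norm at most $\sqrt k$. As an element of $L^2$, this function is Lipschitz in $A$, $B$ and $U$, with the operator norm on $U$.

Apply Maurey's lemma with $\lceil\alpha\log\alpha\rceil$ terms. Round the common matrix $U$ and all the pairs $(A,B)$ to precision $1/\alpha$. This approximates $\mathbb E[\tilde f\mid xU]$ within $o(1)$ in $L^2$ by a family of log-cardinality
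$$
O(dD\log\alpha+\alpha D\log^2\alpha)=o(n),
$$
where we used $\alpha\le d$.

Let $\mathcal G$ consist of the sums of one member from each of the two families, clipped to $[-1,1]$. Clipping turns convergence in probability into convergence in $L^1$, and it changes $f$ by $o(1)$ in $L^1$. ∎

## E Proofs of Theorem 1 and Corollary 3

Put $F=h+\kappa\xi$. It is a convex combination of $h$ and $y$, so $|F|\le1$.

**Step 1: an upper bound on the objective.** Take a network of mass $o(\sqrt\alpha)$ that approximates $h$. Add $\kappa g$, where $g$ is given by Proposition 8 for module $m_\star$. The sum $f$ satisfies $P_n(f-F)^2=o_P(1)$.

The operator norm bound for Gaussian matrices gives $\sup_{m,\theta}P_n\phi_{m,\theta}^2\le C$ with high probability. Apply Maurey's lemma in $L^2(P_n)$ to each module. This reduces its width to $p$, does not increase its mass, and adds an error $O(\sqrt{\alpha/p})$. Therefore
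$$
\mathcal L(\hat f)\le P_n\ell(y,F)+\tau\kappa\sigma+o_P(1). \tag{12}
$$

**Step 2: $\hat f\in\mathcal F$ with high probability.** Comparison with the zero network gives $\mathcal L(\hat f)\le2$, and so $\sum_mT_m\le T_0$. Both losses dominate $(-y\hat f)_+$. By (7), $P(-y\hat f)_+=O_P(1)$. Each label has conditional probability at least $\varepsilon/2$, so $\|\hat f\|_1=O_P(1)$. Since $\|\hat f\|_4\le C\sqrt\alpha$,
$$
\|\hat f\|_2\le\|\hat f\|_1^{1/3}\|\hat f\|_4^{2/3}=O_P(\alpha^{1/3}).
$$

**Step 3: localization.** For both losses and all $v$,
$$
\ell(y,v)\ge\ell(y,F)-\frac\tau\sigma\,\xi\,(v-F)+c\min\{|v-F|,|v-F|^2\}. \tag{13}
$$
For the square loss, this holds because $y-F=\tau\xi/\sigma$. For the hinge loss, $F=y$ and $\xi y=|\xi|\in\{\varepsilon,2-\varepsilon\}$. The assumption $\tau<\tau_c=\sigma/(2-\varepsilon)$ puts $\tau|\xi|/\sigma$ strictly between $0$ and $1$, which gives (13).

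Lemma 9, with $u=\xi$ and $\chi$ the identity, gives
$$
P_n\xi\hat f\le\sigma\sum_me_mT_m+o_P(1). \tag{14}
$$
Also $P_n\xi F\to\kappa\sigma^2$. Combining (12)–(14),
$$
\sum_m(\lambda_m-\tau e_m)T_m+c\,P_n\min\{|\hat f-F|,|\hat f-F|^2\}\le o_P(1).
$$
Every term on the left is nonnegative. Hence $T_m\to0$ for $m\ne m_\star$, and $P_n|\hat f-F|\to0$.

It follows that $P_n\xi\hat f\to\kappa\sigma^2$. Then (14) gives $e_{m_\star}T_{m_\star}\ge\kappa\sigma-o_P(1)$, while (12) and (13) give the reverse inequality. Thus
$$
\sum_me_mT_m\to\kappa\sigma,\qquad T_{m_\star}\to\kappa\sigma/e_{m_\star}. \tag{15}
$$
Applying (7) with arbitrarily small $t$ shows that $P_n\xi\hat f_m\to0$ for $m\ne m_\star$. This gives the limits of the shares.

Given the inputs and the set of facts, the labels in (5) are independent random signs. Subtract $\Phi(0,r(x^\mu))$, whose contribution is $O_P(n^{-1/2})$. The vector contraction inequality [19] bounds the Rademacher complexity of a Lipschitz function of several classes by a constant times the sum of their complexities. Over modules of mass at most $t\sqrt\alpha$, the expected supremum of the absolute value of what remains is therefore $O(t)$. Letting $t\to0$ proves (5), and with it (i).

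**Step 4: memorization.** If $y=r(x)$, then $yF=1-\varepsilon+\kappa\varepsilon>0$. Otherwise $yF=\kappa(2-\varepsilon)-(1-\varepsilon)$. This equals $1$ for the hinge loss and $1-\tau/\tau_c$ for the square loss. Asymptotically half of the facts disagree with the rule. This proves (ii).

**Step 5: the network is almost bounded on test inputs.** Take $u=\xi$ and $\chi_z(v)=y\min\{yv,1\}$ in Lemma 9. Since $\chi(F)=F$, Step 3 gives $P_n\xi\chi(\hat f)\to\kappa\sigma^2$.

We have $\xi\chi(v)=\xi v-|\xi|(yv-1)_+$. For either label, $\mathbb P(y\mid x)\,|\xi|=\sigma^2/2$. Hence
$$
P\,\xi\chi(\hat f)=-\tfrac12\sigma^2\,P(|\hat f|-1)_+ .
$$
By Lemma 9 and (15),
$$
\kappa\sigma^2+\tfrac12\sigma^2P(|\hat f|-1)_+\le\kappa\sigma^2+o_P(1).
$$
So $P(|\hat f|-1)_+\to0$. Lemma 10 provides $\hat g\in\mathcal G$ with $P|\hat f-\hat g|\to0$ in probability.

**Step 6: generalization.** Fix $t\in(0,1)$. For $g\in\mathcal G$, let $u_g=\xi+t\operatorname{sign}(h-g)$, so that $\mathbb E[u_g^2\mid x]\le\sigma^2+t^2$. Let $\chi$ be clipping to $[-1,1]$.

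Changing one sample changes the supremum in Lemma 9 by at most $6/n$. Since $\log|\mathcal G|=o(n)$, the bounded differences inequality makes the conclusion of that lemma hold simultaneously for all $g\in\mathcal G$. In the same way, $\max_g|(P_n-P)u_gF|\to0$.

For $g=\hat g$, Steps 3 and 5 then give
$$
(P_n-P)\big[u_{\hat g}\chi(\hat f)\big]=P\big[u_{\hat g}(F-\hat g)\big]+o_P(1)=\kappa\sigma^2+t\,P|h-\hat g|+o_P(1).
$$
By Lemma 9 and (15), the left side is at most
$$
\kappa\sigma\sqrt{\sigma^2+t^2}+o_P(1)\le\kappa\sigma^2+t^2/2+o_P(1).
$$
Thus $P|h-\hat g|\le t/2+o_P(1)$. As $t$ is arbitrary, $P|\hat f-h|\to0$. Finally $\mathcal E_{\rm gen}\le P|\hat f-h|/(1-\varepsilon)$, which proves (iii). ∎

**Proof of Corollary 3.** Let $\hat f_1$ be the rule module and $\hat f_2$ the other one. Taking the odd or even part of a function is a contraction of $L^1(P)$. Theorem 1(iii) therefore gives $P|\hat f_1-h|\to0$ and $P|\hat f_2|\to0$. The module different from $m_\star$ has mass $o_P(\sqrt\alpha)$, so by (7) its limit also holds under $P_n$.

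If $m_\star=1$, then $P_n|\hat f_2|\to0$, and so $P_n|\hat f_1-F|\to0$. If $m_\star=2$, then $P_n|\hat f_1-h|\to0$, and so $P_n|\hat f_2-\kappa\xi|\to0$.

Now $\operatorname{sign}h=r$ and $\operatorname{sign}\xi=\operatorname{sign}F=y$. Moreover $r\hat f_2$ is odd, so $\hat f_2$ alone has test error $1/2$. These observations give every entry of the table. ∎

## F Proofs of Propositions 2 and 4

**Proof of Proposition 2.** The upper bound is (6). If $\theta$ has orthonormal columns, then $\|\phi^\perp_\theta\|_2$ is a positive constant, because the shape is not affine. For any fixed $\eta>0$, random sampling gives $\exp(cd)$ such matrices with pairwise $q\le\eta$. For small $\eta$, the bound $|\Gamma|\le C_0q$ from Lemma 6 shows that their features are separated in $L^2$. Sudakov's inequality [16] gives the lower bound.

For ReLU, homogeneity restricts the supremum to the sphere, and dropping the absolute value changes its mean by $O(1)$. We have $\nu''(q)=1/(2\pi\sqrt{1-q^2})$. Let $\nu_N$ be the Taylor polynomial of $\nu$ of degree $N$. It is even and has nonnegative coefficients. By [20, 21], the limiting ground-state energy of the spherical model with covariance $\nu_N$ is
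$$
\inf_\omega\ \frac12\int_0^1\Big(\nu_N''\,\omega+\frac1\omega\Big)dq,
$$
where $\omega$ ranges over positive, nonincreasing, concave functions on $[0,1]$.

This value is at least $\int\sqrt{\nu_N''}$. The function $(1-q^2)^{1/4}$ is concave and decreasing, so $\omega=(\nu'')^{-1/2}+\delta$ is admissible. Letting $\delta\to0$ shows that the value is at most $\int\sqrt{\nu''}$.

By the Sudakov–Fernique comparison with a linear field, the field with covariance $\nu-\nu_N$ has expected supremum at most $\sqrt{d\,(\nu-\nu_N)'(1)}$. Since $\nu'(1)<\infty$, we may let $N\to\infty$ and obtain $e(d)\to\int\sqrt{\nu''}$. This is a beta integral with the stated value. The last claim follows from $|t|=2\,\mathrm{ReLU}(t)-t$. ∎

**Proof of Proposition 4.** Consider first the neurons $H(\theta\cdot x_L)$ with $|\theta|\le1$ and $H$ Lipschitz. Let $c_j(\gamma)=\mathbb E[H(\gamma\zeta)\mathrm{He}_j(\zeta)]$, where $\zeta$ is standard Gaussian.

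Take $\theta=\gamma(tw+\sqrt{1-t^2}\,v)$, and average the centered units over an orthonormal basis of vectors $v\perp w$. Given $w\cdot x_L$, these units are independent. The average has mass one and is within $O(d^{-1/2})$ in $L^2$ of
$$
\sum_{j\ge1}c_j(\gamma)\,t^j\,\mathrm{He}_j(w\cdot x_L)/j!\,.
$$
By uniqueness of power series, the closed span of these functions over $t\in[-1,1]$ contains $\mathrm{He}_j$ whenever $c_j(\gamma)\ne0$. This is a one-dimensional statement, so each fixed accuracy is reached with a mass independent of $d$. Since $\alpha\to\infty$, it suffices to show that each required $c_j$ is nonzero for some $\gamma\in(0,1]$.

For $H(t)=|t|$ and even $j\ge2$, we have $c_j(1)=\sqrt{2/\pi}\,\mathrm{He}_{j-2}(0)\ne0$. The second rule is even and centered, so it is learnable.

Now let $H$ be odd, bounded, nondecreasing and nonconstant. The function $A(s)=\mathbb EH'(\sqrt s\,\zeta)$ is positive and analytic on $(0,\infty)$, and it tends to zero at infinity. It is therefore not a polynomial, and none of its derivatives vanishes identically on $(0,1]$. Gaussian integration by parts gives
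$$
c_{2i+1}(\gamma)=2^i\gamma^{2i+1}A^{(i)}(\gamma^2).
$$
So all odd degrees are available. This covers erf.

For the heads (1), set the key and the value equal to $v$, and average over an orthonormal basis of vectors $v$. Given $x_L$, these heads are independent. The average is within $O(d^{-1/2})$ in $L^2$ of $H(\theta\cdot x_L)$, where $\theta$ is the query and
$$
H(t)=\mathbb E\,\frac{\sum_{i<L}\exp(\bar t\,\bar\zeta_i)\,\bar\zeta_i}{\sum_{i<L}\exp(\bar t\,\bar\zeta_i)},
$$
with independent standard Gaussians $\zeta_i$. This function is odd, bounded and Lipschitz. For $|t|<R$, its derivative is the expected variance of $\bar\zeta_i$ under the softmax weights, which is positive because $L\ge3$. The previous case applies. ∎
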